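# Optimal storage bounds for the non-monotone dominated-area SQP-filter algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage needed by the dominated-area acceptance test of Gould and Toint (2003) is determined up to logarithmic factors. We consider runs with objective values in [0,1] and constraint violations in [ε,1], whose filter updates have a bounded sum of squared violations. Any data structure is allowed that sees only these values and decides the test up to a fixed factor in its acceptance constant. The filter itself may hold of order $\varepsilon^{-2}$ pairs. It is proved that of order $\varepsilon^{-1/2}$ bits are necessary and sufficient for the monotone test. For the non-monotone test with any fixed memory length, the order is $\varepsilon^{-1}$ for deterministic structures, and $\varepsilon^{-6/7}$ for randomized ones on runs that do not depend on the random bits. The classical margin test needs only polylogarithmic storage.

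## 1 Introduction

We study how much a filter method must remember when it is applied to the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge 0, \tag{1.1}$$

whose functions are of class $C^2$. Such a method (Fletcher and Leyffer, 2002) compares the pair $(\theta,f)$ of a trial point, where $\theta$ is the largest constraint violation, with a list of earlier pairs. Fletcher, Gould, Leyffer, Toint and Wächter (2002) require an improvement by a margin. Gould and Toint (2003) require instead that the area added to the dominated region be at least a multiple of $\theta^2$, and they allow this condition to hold on average over recent updates. Their Lemma 3.3 bounds the sum of $\theta^2$ over all updates, which allows $O(\varepsilon^{-2})$ pairs to accumulate before the violation falls below $\varepsilon$.

Our purpose is to find how far this bound can be improved. It is attained by the list, but not by the best encoding of the list. In the model of Section 2.4, and up to logarithmic factors, the optimal numbers of bits are as follows.

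| acceptance test | deterministic | randomized |
|---|---|---|
| margin | $1$ | $1$ |
| area, monotone | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| area, non-monotone, fixed memory length | $\varepsilon^{-1}$ | $\varepsilon^{-6/7}$ |

Each of the two changes made by Gould and Toint therefore has a cost that no implementation can remove. The lower bounds occur on runs of their algorithm with exact SQP steps, for problems in ten variables with uniformly bounded first and second derivatives. We treat every forcing term $\theta^\nu$ with $\nu\ge1$, and find that the polynomial cost disappears exactly when $\nu=1$.

Filter codes usually limit their storage by changing the test. Kiessling, Leyffer and Vanaret (2024) describe this practice and interpret the funnel as a one-entry filter. Such rules reject points that the full filter would accept. Bounded archives have been studied extensively in multi-objective optimization (Bringmann and Friedrich, 2014; Li, López-Ibáñez and Yao, 2023), but the negative results there concern the quality of a retained subset of points, not arbitrary encodings. The closest work on storage estimates the area of a union of rectangles in a stream (Meel, Vinodchandran and Chakraborty, 2021; see also Bhore, Bringmann, Chan and Wang, 2026). It uses about $\delta^{-2}$ samples for relative accuracy $\delta$. The non-monotone test needs $\delta\approx\varepsilon$, so this does not improve on the list. We know of no earlier storage lower bound for the area test.

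## 2 The Algorithm and Its Implementations

### 2.1 The composite step

At an iterate $x_k$, let $g_k=\nabla f(x_k)$ and $m_k(s)=f_k+\langle g_k,s\rangle+\frac12\langle s,H_ks\rangle$. A normal step $n_k$ satisfies the linearized constraints. It is assumed that

$$n_k \text{ exists and } \|n_k\|\le\kappa_{\rm usc}\theta_k\quad\text{whenever }\theta_k\le\delta_n. \tag{2.1}$$

Iteration $k$ is *compatible* if $n_k$ exists and $\|n_k\|\le\kappa_\Delta\Delta_k\min[1,\kappa_\mu\Delta_k^\mu]$. In this case the step $s_k=n_k+t_k$ satisfies the linearized constraints, $\|s_k\|\le\Delta_k$, and

$$m_k(n_k)-m_k(s_k)\ge\kappa_{\rm tmd}\,\chi_k\min\Big[\frac{\chi_k}{1+\|H_k\|},\Delta_k\Big]. \tag{2.2}$$

Here $-\chi_k$ is the minimum of $\langle g_k+H_kn_k,t\rangle$ over all $\|t\|\le1$ for which $n_k+t$ satisfies the linearized constraints. The set of incompatible iterations is $\mathcal R$.

### 2.2 The filter and the area test

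Inequalities between pairs are componentwise. A filter $\mathcal F$ dominates the region

$$\mathcal D=\{z: z>z_j\text{ for some }z_j\in\mathcal F\}=\{(t,v):v>S(t)\},\qquad S(t)=\min\{f_j:\theta_j<t\},$$

with $\min\emptyset=\infty$. The filter is updated for $z=(\theta,f)$ as follows. If $z\notin\mathcal D$, it is added. Otherwise the set $\mathcal P$ of pairs $z_j<z$ is replaced by $(\min_{\mathcal P}\theta_j,f)$ and $(\theta,\min_{\mathcal P}f_j)$. Redundant pairs are discarded. In both cases

$$\mathcal D^{\rm new}=(\mathcal D\setminus\{\omega:\omega\le z\})\cup\{\omega:\omega>z\}. \tag{2.3}$$

Equivalently, $S(t)$ becomes $\max[S(t),f]$ for $t\le\theta$ and $\min[S(t),f]$ for $t>\theta$.

Let $\theta_{\min},\theta_{\max},f_{\min},f_{\max}$ be the extreme coordinates in $\mathcal F$. They can be maintained without the list. The minima are running minima. The value $f_{\max}$ becomes $f$, $\min[f_{\max},f]$ or $\max[f_{\max},f]$ according as $\theta$ is less than, equal to or greater than $\theta_{\min}$, and $\theta_{\max}$ behaves symmetrically.

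Fix $\kappa>0$. The contribution $\alpha=\alpha(z,\mathcal F)$ of $z=(\theta,f)$ is

- $\kappa^2$ if $\mathcal F$ is empty;
- $\kappa(\theta_{\min}-\theta)$ if $\theta<\theta_{\min}$ and $f>f_{\max}$;
- $\kappa(f_{\min}-f)$ if $f<f_{\min}$ and $\theta>\theta_{\max}$.

We call these the *outer cases*. In all other cases $\alpha=\alpha^+-\alpha^-$, where

$$\alpha^+=\operatorname{area}(B_z\setminus\mathcal D),\qquad \alpha^-=\operatorname{area}(\mathcal D\cap\{\omega\le z\}),$$

and $B_z=(\theta,\theta_{\max}+\kappa]\times(f,f_{\max}+\kappa]$. At least one of these two regions is empty. The definition shows that

$$\alpha\ge\kappa\max[\theta_{\min}-\theta,\ f_{\min}-f]\quad\text{if this maximum is positive.} \tag{2.4}$$

Now fix $\gamma\in(0,1)$, $\nu\ge1$ and a memory length $M\ge0$. The *window* $J$ consists of the pairs used in the last $M$ updates already performed, excluding the very first update. Let $\alpha_j$ be the contribution that pair $j$ had when it was tested. A trial pair is acceptable if

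$$\Gamma:=\max\left[\frac{\alpha}{\theta^\nu},\ \frac{\alpha+\sum_{J}\alpha_j}{\theta^\nu+\sum_J\theta_j^\nu}\right]\ge\gamma, \tag{2.5}$$

where $\Gamma=\infty$ if $\theta=0$. For $\nu=2$ this is the test (2.20)–(2.21) of Gould and Toint. The monotone test is the case $M=0$.

### 2.3 The algorithm

> **Algorithm 2.1.** Choose $x_0$, $\Delta_0>0$ and positive constants with $\gamma_0<\gamma_1<1$, $\eta_1\le\eta_2<1$, $\kappa_\Delta,\kappa_{\rm tmd}\le1$, $\mu<1$ and $\psi>1/(1+\mu)$. Start with an empty filter. Iteration $k$ is as follows.
>
> **Step 1.** Stop if $\theta_k=\chi_k=0$.
>
> **Step 2.** If $k\in\mathcal R$, update the filter for $(\theta_k,f_k)$, and end the iteration by using restoration to find an acceptable $x_{k+1}$ and a radius for which iteration $k+1$ is compatible. Stop if this fails.
>
> **Step 3.** Compute $x_k^+=x_k+s_k$. If its pair is not acceptable, go to Step 6.
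>
> **Step 4.** If $m_k(0)-m_k(s_k)<\kappa_\theta\theta_k^\psi$, update the filter for $(\theta_k,f_k)$. Otherwise, go to Step 6 if $\rho_k:=(f_k-f(x_k^+))/(m_k(0)-m_k(s_k))<\eta_1$.
>
> **Step 5 (success).** Set $x_{k+1}=x_k^+$ and $\Delta_{k+1}\ge\gamma_0\Delta_k$, with $\Delta_{k+1}\ge\Delta_k$ if there was no update and $\rho_k\ge\eta_2$. End the iteration.
>
> **Step 6 (failure).** Set $x_{k+1}=x_k$ and $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$.

We have made explicit the requirements $\gamma_1<1$ and $\Delta_{k+1}\ge\gamma_0\Delta_k$, on which the original analysis relies. Note that a trial point is tested in Step 3 before the current pair enters the filter.

### 2.4 Implementations and their storage

After announcing its initial pair, the algorithm sends three kinds of messages to the filter: *test* a given pair, *move* to the pair last tested, and *update* for the current pair. We call a finite sequence of messages produced in this way a *history*.

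Let $\varepsilon$ be a small power of two, and let $w=\lceil(\nu+2)\log_2(1/\varepsilon)\rceil$. A *word* has $O(w)$ bits. Let $\mathcal Q_\varepsilon$ be the set of pairs in $[\varepsilon,1]\times[0,1]$ whose coordinates are multiples of $2^{-w}$. For a fixed $K\ge1$, a history is *admissible* if its pairs lie in $\mathcal Q_\varepsilon$ and

$$\sum_{\text{updates}}\theta_j^\nu\le K. \tag{2.6}$$

This is the form of bound asserted in Lemma 3.3 of Gould and Toint. The proof of that lemma identifies $\alpha_j$ with the change of area at update $j$, although another update may intervene. We therefore impose (2.6) and do not use the lemma. The restriction only strengthens our lower bounds.

Since $\gamma$ is arbitrary, it would be unreasonable to demand exact decisions. We fix a tolerance $\lambda>1$, as large as desired, and call an answer *correct* if it respects the rule

$$\text{accept if }\Gamma\ge\lambda\gamma,\qquad\text{reject if }\Gamma\le\gamma/\lambda. \tag{2.7}$$

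A test to which one of these two cases applies is *clear*.

An *implementation* reads the messages in order and answers all tests of each admissible history correctly. It has no other access to the problem. Its *storage* is the largest number of bits that it keeps between messages, and its computing time is unrestricted. A *randomized* implementation has a free read-only source of randomness. For each admissible history, it must answer all tests correctly with probability at least $2/3$.

Our lower bounds use only histories whose tests are all clear. An implementation placed inside Algorithm 2.1 is forced to follow these histories. In Sections 3 and 4, constants depend only on $\nu,M,\gamma,\kappa,\lambda,K$, and $\varepsilon$ is small enough in terms of these.

For comparison, consider the margin test, which requires $\theta\le(1-\gamma)\theta_j$ or $f\le f_j-\gamma\theta_j$ for every $j$. Following Papadimitriou and Yannakakis (2000), divide $[\varepsilon,1]$ into intervals of ratio $1+\xi$, keep the pair with least $f$ in each, and test against these pairs only. Everything that passes the full test is accepted. Everything accepted passes the full test with constant $\gamma/\lambda$, provided that $1+\xi\le\lambda$ and $(1-\gamma)(1+\xi)\le1-\gamma/\lambda$. Hence $O(\log(1/\varepsilon))$ words suffice.

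## 3 Lower Bounds

The *history of a sequence* $z_0,\dots,z_q$ consists of test($z_i$), update and move for $i=1,\dots,q-1$, followed by test($z_q$). Thus $z_i$ is tested against the filter built from $z_0,\dots,z_{i-2}$. We first show that such histories occur. The proof uses a function whose critical values fill an interval, in the manner of Whitney (1935) and Grinberg (1985).

**Lemma 3.1** *Suppose that $z_0,\dots,z_q\in\mathcal Q_\varepsilon$ and that $z_1,\dots,z_{q-1}$ are acceptable in the history of this sequence. Then Algorithm 2.1, with a sufficiently large constant radius, produces this history on a problem with ten variables and one equality constraint $c$. Each $H_k$ is the Hessian of the Lagrangian, and $s_k$ is the unique solution of the quadratic subproblem. The iterates and the first and second derivatives are bounded by absolute constants, and $\|\nabla c\|\ge1$ everywhere.*

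**Proof.** Let $p$ be smooth and 1-periodic, equal to 0 near $[0,\frac16]$ and to 1 near $[\frac13,\frac12]$. The function $\phi(u)=\sum_{i\ge1}16^{-i}p(3^{i-1}u)$ has bounded continuous first and second derivatives, because $9<16$. At $u=\sum e_i3^{-i}$ with $e_i\in\{0,1\}$, we have $\phi=\sum e_i16^{-i}$ and $\phi'=\phi''=0$. Expansion in base 16 shows that

$$\Phi(u)=\phi(u_1)+2\phi(u_2)+4\phi(u_3)+8\phi(u_4)$$

takes every value in $[0,1]$ at a *flat point*, by which we mean a point of $[0,\frac12]^4$ where $\nabla\Phi=0$ and $\nabla^2\Phi=0$.

Write $z_k=(\theta_k,f_k)$. Set $y_0=0$ and $y_{k+1}=y_k\pm\theta_k$, choosing the sign so that $|y_{k+1}|\le1$. Choose flat points with $\Phi(u_k)=f_k$ and $2\Phi(v_k)-1=-y_{k+1}$. The points $x_k=(u_k,v_k,y_k,k/q)\in\mathbb R^{10}$ are distinct, and $s_k:=x_{k+1}-x_k$ has norm at most 2. Take a smooth compactly supported $\Psi$ that vanishes at every $x_k$ and satisfies $\nabla\Psi(x_k)=-s_k$ and $\nabla^2\Psi(x_k)=I$ for $k<q$. Define

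$$f(x)=\Phi(u)+\eta\Psi(x),\qquad c(x)=y+2\Phi(v)-1,$$

where $\eta\in(0,\frac12]$ is so small that $\eta\|\Psi\|_{C^2}\le1$ and $2\eta<\kappa_\theta\varepsilon^\psi$.

The pair of $x_k$ is $z_k$. We have $g_k=-\eta s_k$, and $H_k=\eta I$ for any multiplier. The linearized constraint says that the $y$-component of the step is $y_{k+1}-y_k$. It is therefore satisfied by $s_k$, the unique minimizer of $m_k$. The shortest normal step has norm $\theta_k\le1$, so the iteration is compatible for a large constant radius. Also $\chi_k=\eta\|t_k\|$, and the tangential decrease is $\frac12\eta\|t_k\|^2\ge\chi_k^2$, which gives (2.2). Finally, the predicted decrease is at most $2\eta<\kappa_\theta\theta_k^\psi$. Each acceptance is thus followed by an update and a move. □

For the rest of this section, $\nu>1$. Put $\Lambda=(M+1)4^\nu\lambda\gamma$, and let $\tau$ and $N$ be powers of two with

$$\tau\ge4\varepsilon,\qquad N\ge\max[1,1/\kappa],\qquad N\tau^\nu\le\min\Big[\frac{\kappa}{8\Lambda},\frac{2^{-\nu}}{M+9}\Big]. \tag{3.1}$$

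Set $a=\tau/N$ and $b=1/(8N)$. Then $\tau\le\frac12$, $a,b\le\kappa$ and $\kappa b\ge\Lambda\tau^\nu$. Every sequence in this section lies in $\mathcal Q_\varepsilon$ and has at most $(M+9)N$ terms, all with $\theta\le2\tau$. It therefore satisfies (2.6). Define

$$P_i=(\tau+ia,\tfrac12-ib),\qquad Q_i=(\tau+(i-1)a,\tfrac12-ib),\qquad R_j=(2\tau,\tfrac38-jb).$$

For $X\subseteq\{1,\dots,N\}$, let $\mathcal Z(X)$ be the sequence that starts with $P_0$ and continues, for $i=1,\dots,N$, with $Q_i$ if $i\in X$ and $P_i$ otherwise. Each term lowers the least objective value by $b$. By (2.4), or because the filter is empty, its contribution is at least $\kappa b$, so it is clearly acceptable. The same holds for $R_1,R_2,\dots$ when they later appear in this order.

The region dominated by $\mathcal Z(X)$ is that of the staircase $P_0,\dots,P_N$, together with the $a\times b$ *cell* with lower left corner $Q_i$ for each $i\in X$. No pair $P_i$, $Q_i$ or $R_j$ is strictly larger than another, so updates for these pairs never remove area.

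We shall use the lower bound for the *index problem* (Kremer, Nisan and Ron, 1999). One party holds $L$ bits, another holds an index, and they share random bits. If a single message from the first enables the second to find the indexed bit with probability at least $3/5$, for every input, then the message needs $\Omega(L)$ bits.

**Lemma 3.2** *Suppose that $\nu>1$. The largest number of pairs in the filter during an admissible history is $\Theta(\varepsilon^{-\nu})$. If $M=0$, every implementation, even a randomized one, needs $\Omega(\varepsilon^{-(\nu-1)/2})$ bits.*

**Proof.** An update lengthens the list by at most one, and (2.6) allows at most $K\varepsilon^{-\nu}$ updates. Conversely, (3.1) allows $\tau=4\varepsilon$ with $N$ of order $\varepsilon^{-\nu}$, and no pair of $\mathcal Z(\emptyset)$ is redundant.

For the second claim, take $\tau=4\varepsilon$ and the largest power of two $N$ such that

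$$ab=\varepsilon/(2N^2)\ge\lambda\gamma(8\varepsilon)^\nu. \tag{3.2}$$

Then $N=\Theta(\varepsilon^{-(\nu-1)/2})$ and (3.1) holds. In the sequence $\mathcal Z(X),R_1,Q_i$, the last pair is tested against the filter of $\mathcal Z(X)$. This is not an outer case, because $\theta_{\max}\ge2\tau-a$ and $f_{\max}\ge\frac12-b$. The contribution is $0$ if $i\in X$ and $ab$ otherwise. The test is therefore clear, and its answer tells whether $i\in X$. The memory content after $\mathcal Z(X)$ is thus a message for the index problem of length $N$. □

The monotone test only examines areas of order $\theta^\nu$. The non-monotone test can subtract two much larger areas, and this allows it to count cells.

**Lemma 3.3** *Suppose that $\nu>1$, $M\ge1$, (3.1) holds, and $\tau\ell=2\varepsilon N$ for an integer $\ell$ dividing $N$. Let $I=\{i_0+1,\dots,i_0+\ell\}\subseteq\{1,\dots,N\}$, $Y\subseteq I$ and $\sigma_0\in[0,\ell]$. Then there is a continuation of $\mathcal Z(X)$, not depending on $X$, in which every pair but the last is clearly acceptable. If $\sigma=|(X\cap I)\cup Y|$ satisfies*

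$$|\sigma-\sigma_0|\ge4\Lambda\varepsilon^{\nu-1}\ell N, \tag{3.3}$$

*then the last test is clear, and the last pair is acceptable exactly when $\sigma<\sigma_0$.*

**Proof.** For each $i\in Y$, present the next two unused pairs $R_j$ and then $Q_i$. When $Q_i$ is tested, the first of these two pairs is in the window, and all contributions are non-negative. Hence $\Gamma\ge\kappa b/((M+1)(2\tau)^\nu)\ge\lambda\gamma$.

Let $\bar f=\frac12-i_0b$, and let $e$ be the largest power of two not exceeding $\varepsilon/((M+1)(1+4\kappa))$. Continue with

$$T,\ W_1,\dots,W_M,\ V,\ W_{M+1},\ Z,$$

where

$$T=(2\varepsilon,\bar f),\quad W_j=(2\varepsilon-je,1),\quad V=(2\varepsilon,\bar f-\ell b),\quad Z=(4\varepsilon,\bar f-\ell b+\zeta)$$

and $\zeta\in(0,\frac12]$ is chosen below.

By (2.4), $T$ and each $W_j$ contribute at least $\kappa e$, which is of order $\varepsilon$. They are clearly acceptable because $\nu>1$. For $2\le j\le M$, the pair $W_j$ is tested when $\theta_{\min}=2\varepsilon-(j-2)e$, so its contribution is exactly $2\kappa e$.

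When $V$ is tested, $T$ and all earlier pairs have been used in updates. The region that $V$ gains lies between the heights $\bar f-\ell b$ and $\bar f$, and extends from $\theta=2\varepsilon$ to the staircase. Its area is

$$A-ab\sigma,\qquad\text{where } A=\sum_{i\in I}b(\tau+ia-2\varepsilon).$$

Since $\tau\ell b=\varepsilon/4$ and $\tau\ge4\varepsilon$, we have $\varepsilon/8\le A-ab\ell\le A\le\varepsilon/2$. In particular, $V$ is clearly acceptable.

When $Z$ is tested, the filter has been updated for $V$, and the contribution of $Z$ is $-2\varepsilon\zeta$. The window consists of $V$ and $W_2,\dots,W_M$. Let $\zeta$ be the largest multiple of $2^{-w}$ with

$$2\varepsilon\zeta\le A-ab\sigma_0+2\kappa e(M-1).$$

The right-hand side lies in $[\varepsilon/8,\varepsilon]$, so $\zeta\in(0,\frac12]$. The second numerator in (2.5) is then $ab(\sigma_0-\sigma)+r$, where $0\le r\le2\varepsilon2^{-w}=o(\varepsilon^\nu)$. The denominator is at most $(M+1)(4\varepsilon)^\nu$.

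As $ab=\varepsilon/(4\ell N)$, condition (3.3) says that $ab|\sigma-\sigma_0|\ge\Lambda\varepsilon^\nu$. Thus $\Gamma\ge\lambda\gamma$ if $\sigma<\sigma_0$, and $\Gamma<0$ if $\sigma>\sigma_0$. □

**Lemma 3.4** *Suppose that $\nu>1$ and $M\ge1$. Then every deterministic implementation needs $\Omega(\varepsilon^{-(\nu-1)})$ bits.*

**Proof.** Let $N$ be the largest power of two not exceeding $\varepsilon^{1-\nu}/(64\Lambda)$. Take $\tau=4\varepsilon$, $\ell=N/2$ and $I=\{1,\dots,\ell\}$. Then (3.1) holds, and the right-hand side of (3.3) is at most $\ell/16$.

There are at least $2^\ell/(\ell+1)$ subsets of $I$ of size $\ell/2$, and a Hamming ball of radius $\ell/4$ has at most $2^{0.82\ell}$ elements. A greedy choice gives at least $2^{\ell/6}$ such subsets with pairwise symmetric differences of size at least $\ell/4$. The union of any two has size at least $5\ell/8$.

Suppose that two of them, $X\ne Y$, leave the same memory content after $\mathcal Z(X)$ and $\mathcal Z(Y)$. Append the continuation for $Y$ with $\sigma_0=9\ell/16$. The last pair must be accepted after $\mathcal Z(Y)$, where $\sigma=\ell/2$. It must be rejected after $\mathcal Z(X)$, where $\sigma\ge5\ell/8$. This is impossible, so there are at least $2^{\ell/6}$ memory contents. □

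To defeat random sampling, we move the staircase to larger violations, where its cells are wider, and examine only a short block of it. Condition (2.6) limits how far it can be moved. The balance gives the exponent

$$\beta=\min\Big[\nu-1,\ \frac{\nu(2\nu-1)}{3\nu+1}\Big]. \tag{3.4}$$

Within each block we use the majority encoding of Jayram, Kumar and Sivakumar (2008) for the gap-Hamming problem. That problem was connected with the size of a union by Indyk and Woodruff (2003), and a version with many blocks was used by Andoni et al. (2016).

**Lemma 3.5** *Suppose that $\nu>1$ and $M\ge1$. Then every randomized implementation needs $\Omega(\varepsilon^{-\beta})$ bits.*

**Proof.** Let $\ell$ be the least power of two that is at least $2^{10}\varepsilon^{-2(\nu-1-\beta)}$. Let $N$ be the largest power of two not exceeding $c\varepsilon^{-\beta}$, where $c\in(0,1)$ is a small constant, and put $\tau=2\varepsilon N/\ell$.

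Both terms in (3.4) exceed $2(\nu-1)/3$. Hence $\ell=o(N)$ and $\tau\ge4\varepsilon$. Also $\tau\le c\varepsilon^{2\nu-1-3\beta}$, so that

$$N\tau^\nu\le c\,\varepsilon^{\nu(2\nu-1)-(3\nu+1)\beta}\le c,\qquad N\sqrt\ell\le64c\,\varepsilon^{1-\nu}.$$

For small $c$, therefore, (3.1) holds and (3.3) follows from $|\sigma-\sigma_0|\ge\sqrt\ell$.

Divide $\{1,\dots,N\}$ into $N/\ell$ consecutive blocks. Let $d=\ell/512-1$, which is odd and at least $\ell/1024$. The first party holds a vector $u^I\in\{\pm1\}^d$ for every block $I$, and so holds at least $N/1024$ bits. The parties share independent uniform vectors $r^1,\dots,r^\ell\in\{\pm1\}^d$.

The first party puts the $i$-th element of $I$ in $X$ if $\langle u^I,r^i\rangle>0$. It runs the implementation on $\mathcal Z(X)$ and sends the memory content. The second party, who wants $u^I_j$, puts the $i$-th element of $I$ in $Y$ if $r^i_j=1$. It then runs the continuation of Lemma 3.3 with $\sigma_0=3\ell/4$.

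The signs of $\langle u^I,r^i\rangle$ and $r^i_j$ have mean zero. Their product has mean $u^I_j\pi$, where $\pi$ is the probability that $d-1$ random signs sum to zero. We have $\pi\ge(2d)^{-1/2}\ge16/\sqrt\ell$. It follows that $\sigma$ is binomial with mean $\sigma_0-u^I_j\pi\ell/4$ and variance at most $\ell/4$.

Since $\pi\ell/4\ge4\sqrt\ell$, Chebyshev's inequality gives $u^I_j(\sigma_0-\sigma)\ge\sqrt\ell$ with probability at least $35/36$. On this event, a correct last answer reveals $u^I_j$. The index problem is thus solved with probability at least $\frac23\cdot\frac{35}{36}>\frac35$. □

## 4 Implementations That Attain the Bounds

The update (2.3) acts separately on each point of the plane. We may therefore maintain exactly the intersection of $\mathcal D$ with fixed lines or curves, and errors do not accumulate. All our implementations also keep the four extreme coordinates, so the outer cases are evaluated exactly and need no further mention. The current pair, the last trial pair and the window take $O(1)$ more words.

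**Lemma 4.1** *Suppose that $M=0$ and that all pairs lie in $[0,1]^2$. There is a deterministic procedure, independent of $\varepsilon$, that answers every test correctly. It stores $O(\theta_{\min}^{-(\nu-1)/2})$ coordinates of pairs if $\nu>1$, and $O(1+\log(1/\theta_{\min}))$ if $\nu=1$.*

**Proof.** Put $p=(\nu-1)/2$, and fix small constants $\xi$ and $\delta\le\xi/2$. Consider the strips $2^{-j-1}<t\le2^{-j}$, $j\in\mathbb Z$, that meet $(0,1+\kappa]$. In each, draw its boundary, equally spaced vertical lines, and equally spaced horizontal segments at heights from $0$ to $1+\kappa$. Choose the spacing of the lines to be at most $\delta t\min[1,t]^p$, and that of the segments at most $\delta t^p$, for every $t$ in the strip. This takes $O(1+2^{jp})$ lines and segments.

The intersection of $\mathcal D$ with each of them is described by one coordinate. Strips to the left of $\theta_{\min}$ miss $\mathcal D$ and need no storage. Summing over $j$ gives the stated bound.

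For a trial pair $z$, let $\hat\alpha$ be the area of the union of the rectangles with corners $z$ and $\omega$, where $\omega$ ranges over the points of $B_z\setminus\mathcal D$ on our lines and segments. Then $\hat\alpha\le\alpha^+$.

Let $z+(u,v)\in B_z\setminus\mathcal D$ and $t=\theta+u$. The rectangle between $z+(1-\xi)(u,v)$ and $z+(u,v)$ lies in $B_z\setminus\mathcal D$. If it meets a line or segment, then $z+(1-\xi)(u,v)$ belongs to our union. Otherwise $\xi u\le\delta t\min[1,t]^p$ and $\xi v\le\delta t^p$. The first inequality gives $u\le t/2$, and so $t\le2\theta$. These exceptional $(u,v)$ therefore lie in a rectangle of area $(\delta/\xi)^2(2\theta)^\nu$. Hence

$$(1-\xi)^2\big[\alpha^+-(\delta/\xi)^2(2\theta)^\nu\big]\le\hat\alpha\le\alpha^+=\max[\alpha,0].$$

If $\xi$ and then $\delta$ are small enough, accepting exactly when $\hat\alpha\ge\gamma\theta^\nu$ satisfies (2.7). □

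For the non-monotone test, we first identify the accuracy that is needed.

**Lemma 4.2** *There is a constant $c_1>0$ with the following property. Suppose that all pairs lie in $\mathcal Q_\varepsilon$, and that each contribution is replaced by an estimate satisfying*

$$|\hat\alpha-\alpha|\le\delta(|\alpha|+\theta),\qquad\text{where }\delta=c_1\varepsilon^{\nu-1}, \tag{4.1}$$

*and rounded to a word. Then the test (2.5) on the estimates gives correct answers.*

**Proof.** Rounding at most doubles the bound (4.1). Since $\alpha\ge-\theta$, we have $|\alpha|\le\alpha+2\theta$. Also $\delta\theta\le c_1\theta^\nu$. Each error is thus at most $2\delta\alpha+6c_1\theta^\nu$. Summing, we find that the computed score lies between $(1-2\delta)\Gamma-6c_1$ and $(1+2\delta)\Gamma+6c_1$. This gives (2.7) for small $c_1$. □

**Lemma 4.3** *For every fixed $M$ and $\nu\ge1$, there is a deterministic implementation that uses $O(\varepsilon^{-(\nu-1)}\log(1/\varepsilon))$ words.*

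**Proof.** Let $\xi=\delta/(2+\kappa)$. Maintain $S$ at the points $\varepsilon(1+\xi)^i$, up to the first beyond $1+\kappa$. Write $\bar t$ for the least point of this geometric progression with $\bar t\ge t$. We have $\alpha^+=\int_\theta^\infty G(t)\,dt$ and $\alpha^-=\int_\varepsilon^\theta L(t)\,dt$, where

$$G(t)=\mathbf 1_{t\le\theta_{\max}+\kappa}\,(\min[S(t),f_{\max}+\kappa]-f)_+,\qquad L(t)=(f-S(t))_+.$$

Estimate both integrals by replacing $t$ with $\bar t$ in the integrand.

The function $G$ is non-increasing and at most $1+\kappa$. The first estimate thus lies between $\alpha^+$ and

$$\int_\theta^\infty G((1+\xi)t)\,dt\ge\frac{\alpha^+-\xi\theta(1+\kappa)}{1+\xi}.$$

The function $L$ is non-decreasing with values in $[0,1]$, and $\bar t\le t+\xi\theta$ for $t\le\theta$. The second estimate thus lies between $\alpha^-$ and $\alpha^-+\xi\theta$. The total error is at most $\xi\alpha^++(2+\kappa)\xi\theta$, which gives (4.1). □

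Lemmas 4.1 and 4.3 use neither (2.6) nor the origin of the messages. They remain valid when the algorithm is driven by the approximate answers.

Our randomized implementation uses stratified sampling along curves that cross the staircase obliquely. The resulting error rate $h^{3/2}$ is familiar from the quadrature of monotone functions (Novak, 1992). We need, in addition, an error bound that shrinks with the area being measured.

**Lemma 4.4** *Suppose that $\nu>1$. For every fixed $M$, there is a randomized implementation that uses $O(\varepsilon^{-\beta}\log^2(1/\varepsilon))$ words.*

**Proof.** By Lemma 4.3, we may assume that $\beta=\nu(2\nu-1)/(3\nu+1)$. Set $t_0=\varepsilon^{\beta/\nu}$ and $h=\varepsilon^\beta/\ln(1/\varepsilon)$, so that

$$h^3t_0=\varepsilon^{2\nu-1}/\ln^3(1/\varepsilon). \tag{4.2}$$

On $(t_0,\infty)$, the function $S$ jumps only at the violations of pairs used in updates. By (2.6) there are at most $Kt_0^{-\nu}=K\varepsilon^{-\beta}$ such jumps. We store this part of $S$ exactly.

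For $t\le t_0$, use coordinates $(s,v)$ with $t=\exp(s+v)$. The area element is $\exp(s+v)\,ds\,dv$, and only $s\in[\ln\varepsilon-1-\kappa,0]$ is relevant. On the curve with parameter $s$, the region $\mathcal D$ is given by

$$v>v_*(s):=\min_j\max[f_j,\ln\theta_j-s].$$

By (2.3), an update for $(\theta,f)$ replaces $v_*(s)$ by the median of $v_*(s)$, $f$ and $\ln\theta-s$. One coordinate and one flag therefore describe it. Cover the range of $s$ by consecutive intervals of length $h$, draw an independent uniform point $s_i$ in each, and maintain every $v_*(s_i)$. This takes the stated storage.

Fix a filter and a trial pair. Let $E$ be the part with $t\le t_0$ of the region defining $\alpha^+$ or $\alpha^-$, and let $A$ be its area. The section of $E$ at $s$ is an interval $(v_1(s),v_2(s)]$, possibly empty, with

$$\begin{aligned}
v_1&=\max[f,\ln\theta-s], & v_2&=\min\big[v_*,\ f_{\max}+\kappa,\ \ln\min[t_0,\theta_{\max}+\kappa]-s\big] &&\text{for }\alpha^+,\\
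v_1&=v_*, & v_2&=\min\big[f,\ \ln\min[t_0,\theta]-s\big] &&\text{for }\alpha^-.
\end{aligned}$$

All these functions are non-increasing and 1-Lipschitz. Put $T_i=\exp(s+v_i)$ and $g=(T_2-T_1)_+$. Then $A=\int g$, and $\hat A=h\sum_ig(s_i)$ is an unbiased estimate that we can compute.

Where $g>0$ we have $T_1<T_2\le t_0$, and both $T_i'$ lie in $[0,t_0]$. Hence $|g'|\le t_0$. Moreover, $T_1\le\theta$ at almost every such point with $v_1'\ne0$. It follows that, almost everywhere on $\{g>0\}$,

$$g'=g+T_2v_2'-T_1v_1'\le g+\theta|v_1'|.$$

On this set the monotone function $v_1$ takes values in $[0,1+\kappa]$. Since $g$ has compact support, its total variation is

$$2\int(g')_+\le2(1+\kappa)(A+\theta).$$

The oscillation of $g$ on each interval is at most $ht_0$, and the oscillations sum to at most the total variation. The squared ranges of the terms $hg(s_i)$ therefore sum to at most $2(1+\kappa)h^3t_0(A+\theta)$. Hoeffding's inequality, $\theta\ge\varepsilon$ and (4.2) give

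$$\Pr\big[|\hat A-A|>\delta(A+\theta)\big]\le2\exp\Big(-\frac{\delta^2(A+\theta)}{(1+\kappa)h^3t_0}\Big)\le2\exp\Big(-\frac{c_1^2\ln^3(1/\varepsilon)}{1+\kappa}\Big).$$

One of the two regions is empty and has estimate zero, while $A\le|\alpha|$ for the other. This bounds the probability that (4.1) fails. An admissible history has at most $K\varepsilon^{-\nu}$ non-empty filters, and $|\mathcal Q_\varepsilon|$ is polynomial in $1/\varepsilon$. A union bound and Lemma 4.2 complete the proof. □

Together, the lemmas of Sections 3 and 4 give our main result.

**Theorem 4.5** *Fix $\nu>1$, $M\ge0$, $\lambda>1$ and $K\ge1$. Up to factors polynomial in $\log(1/\varepsilon)$, the least storage of an implementation of the test (2.5), in the sense of Section 2.4, is*

1. *$\varepsilon^{-(\nu-1)/2}$ if $M=0$, with or without randomization;*
2. *$\varepsilon^{-(\nu-1)}$ if $M\ge1$ and the implementation is deterministic;*
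3. *$\varepsilon^{-\beta}$, with $\beta$ given by (3.4), if $M\ge1$ and it may be randomized.*

*The lower bounds hold without logarithmic loss. For $\nu=1$ and any fixed $M$, $O(\log^2(1/\varepsilon))$ bits suffice.*

For $\nu=2$, the three exponents are $1/2$, $1$ and $6/7$. Observe also that $\beta<\nu-1$ exactly when $\nu^2>\nu+1$. Randomization thus lowers the exponent of the non-monotone test if and only if $\nu$ exceeds the golden ratio.

## 5 Storage and Global Convergence

We finally relate the monotone bound to the convergence theory. The tolerance (2.7) does no harm, and no deterministic rule that is at least as permissive can enforce feasibility with storage of smaller order. We begin with a version of the area argument that allows for the delay between a test and the corresponding update.

**Lemma 5.1** *Suppose that $z_i=(\theta_i,f_i)$ is a bounded sequence with $\theta_i>0$, and let $\mathcal F_i$ be the filter built from $z_0,\dots,z_i$. Suppose also that, for some $c>0$ and every $i\ge2$, $\alpha(z_i,\mathcal F_{j(i)})\ge c\theta_i^\nu$ with $j(i)\in\{i-2,i-1\}$. Then $\sum_i\theta_i^\nu<\infty$.*

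**Proof.** Let $\mathcal D_i$ be the region of $\mathcal F_i$, and put $\mathcal C_i=\mathcal D_{i-1}\cap\mathcal D_i$. Since $z_{i+1}\notin\mathcal D_{j(i+1)}$, no point of $\mathcal C_i$ is $\le z_{i+1}$. Hence $\mathcal C_i\subseteq\mathcal C_{i+1}$ by (2.3).

Let $B$ be a bounded rectangle containing every $z_i+[0,\kappa]^2$. The set $E_i=\{\omega\in B:\omega>z_i\}\setminus\mathcal D_{j(i)}$ has area at least $\alpha(z_i,\mathcal F_{j(i)})$ and misses $\mathcal C_{i-1}$.

Call $i\ge2$ *good* unless $z_{i+1}>z_i$. For good $i$, (2.3) gives $E_i\subseteq\mathcal C_{i+1}\setminus\mathcal C_{i-1}$. The sum of $c\theta_i^\nu$ over good indices is thus at most $2\operatorname{area}(B)$. If $i$ is not good, then $\theta_i<\theta_{i+1}$ and $i+1$ is good, since otherwise $z_{i+2}\in\mathcal D_i\cap\mathcal D_{i+1}$. The other indices therefore contribute no more than the good ones. □

The remainder of the convergence proof follows Fletcher et al. (2002) and Gould and Toint (2003).

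**Theorem 5.2** *Suppose that Algorithm 2.1 is run with $M=0$, $\nu\ge1$ and any answers satisfying (2.7), and that it does not stop. Suppose also that (2.1) and (2.2) hold and that $\{x_k\}$ and $\{H_k\}$ are bounded. Then*

$$\liminf_{k\to\infty,\ k\notin\mathcal R}\ \max[\theta_k,\chi_k]=0.$$

**Proof.** Here $c$ and $C$ denote positive constants independent of $k$. For $k\notin\mathcal R$, compatibility and Taylor's theorem give $\theta_k\le C\Delta_k^{1+\mu}$ and, when $\Delta_k\le1$,

$$\theta(x_k^+)\le C\Delta_k^2,\qquad|f(x_k^+)-m_k(s_k)|\le C\Delta_k^2.$$

Suppose that the conclusion fails. For large $k\notin\mathcal R$ with $\theta_k$ small, $\chi_k$ is bounded away from zero. The predicted decrease is then at least $c\min[1,\Delta_k]-C\theta_k$. Since $\Delta_k\ge c\theta_k^{1/(1+\mu)}$ and $\psi>1/(1+\mu)$, we obtain, for such $k$,

$$m_k(0)-m_k(s_k)\ge c\min[1,\Delta_k]\ge\kappa_\theta\theta_k^\psi,\qquad\text{and }\rho_k\ge\eta_2\text{ if }\Delta_k\text{ is small.} \tag{5.1}$$

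Note also that no update occurs when $\theta_k=0$, because $n_k=0$ and the predicted decrease is non-negative.

Assume first that there are infinitely many updates. Lemma 5.1 applies to their pairs, so their violations tend to zero. Choose a late update iteration $k$ at which $\theta_k<\theta_{\min}$. By (5.1), $k\in\mathcal R$, and then $\Delta_k\le C\theta_k^{1/(1+\mu)}$ by (2.1). Since $k-1\notin\mathcal R$, we have $\Delta_{k-1}\le\Delta_k/\gamma_0$, and so $\theta(x_{k-1}^+)=o(\theta_k)$. Thus $x_{k-1}^+\ne x_k$, and iteration $k-1$ failed, leaving the iterate and the filter unchanged. But its trial point has $\alpha\ge\kappa\theta_k/2$ by (2.4), and is accepted by (2.7). Also $\rho_{k-1}\ge\eta_2$ by (5.1). This is a contradiction.

Assume now that there are finitely many updates. Every late success reduces $f$ by at least $\eta_1\kappa_\theta\theta_k^\psi$, so $\theta_k\to0$ if there are infinitely many successes. Otherwise $\Delta_k\to0$, and again $\theta_k\to0$. The filter is eventually fixed. By (2.4) and (5.1), a late iteration with a small enough radius then succeeds without reducing the radius. The radii are thus bounded away from zero, and infinitely many iterations succeed. By (5.1), each late one reduces $f$ by a fixed amount, which is impossible. □

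In particular, for a problem whose pairs lie in $[0,1]^2$, the monotone method with $\nu=2$ keeps this guarantee while storing only $O(\theta_{\min}^{-1/2})$ numbers. Our last result shows that the exponent cannot be lowered even if no particular rejection is prescribed.

**Theorem 5.3** *Suppose that $\nu>1$. Consider a deterministic rule that tests a stream of pairs from $\mathcal Q_\varepsilon$, each acceptance being followed by an update and a move. Suppose that, on every infinite stream, it accepts each pair with $\alpha\ge\lambda\gamma\theta^\nu$ and accepts only finitely often. Then it needs $\Omega(\varepsilon^{-(\nu-1)/2})$ bits. The rule of Lemma 4.1 has both properties and uses $O(\varepsilon^{-(\nu-1)/2})$ words.*

**Proof.** Take $\tau=4\varepsilon$ and $N$ as in (3.2). For a non-empty $X\subseteq\{1,\dots,N\}$, present $\mathcal Z(\emptyset)$ and $R_1$, and then repeat forever the round $(Q_i)_{i\in X}$. Some round is rejected entirely. Let $s_X$ be the memory content at its start.

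Suppose that $s_X=s_Y$ and $i\in X\setminus Y$. Present the round of $X$ after the stream that led to $s_Y$. The rule rejects all of it. But cell $i$ is not dominated, so $Q_i$ has contribution $ab$ and must be accepted. The $2^N-1$ contents $s_X$ are therefore distinct. The last assertion follows from Lemmas 4.1 and 5.1. □

## 6 Conclusion and Perspectives

We have determined, up to logarithmic factors, the storage needed by the dominated-area test with a fixed memory length. For the quadratic forcing term, the deterministic exponent rises from $0$ to $1/2$ when the area replaces the margin. It rises to $1$ as soon as a single past update enters the test, and randomization recovers only $1/7$ of this. A linear forcing term avoids the polynomial cost.

These are worst-case results, obtained on specially constructed problems, and they say nothing about typical filter sizes. We have made no convergence claim for $M\ge1$. Two questions remain open. The first concerns memory lengths that grow with $1/\varepsilon$. The second concerns randomized implementations whose answers to tests that are not clear influence later trial points. Lemma 4.4 does not cover this case, and for $\nu=2$ our results only place its exponent between $6/7$ and $1$.

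## References

A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff and Q. Zhang. On sketching quadratic forms. *Proc. ITCS*, 2016.

S. Bhore, K. Bringmann, T. M. Chan and Y. Wang. Dynamic and streaming algorithms for union volume estimation. arXiv:2602.16306, 2026.

K. Bringmann and T. Friedrich. Convergence of hypervolume-based archiving algorithms. *IEEE Trans. Evol. Comput.* 18, 2014.

R. Fletcher, N. I. M. Gould, S. Leyffer, Ph. L. Toint and A. Wächter. Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming. *SIAM J. Optim.* 13, 2002.

R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Math. Program.* 91, 2002.

N. I. M. Gould and Ph. L. Toint. Global convergence of a non-monotone trust-region filter algorithm for nonlinear programming. Report RAL-TR-2003-003, 2003.

E. L. Grinberg. On the smoothness hypothesis in Sard's theorem. *Amer. Math. Monthly* 92, 1985.

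P. Indyk and D. Woodruff. Tight lower bounds for the distinct elements problem. *Proc. FOCS*, 2003.

T. S. Jayram, R. Kumar and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory Comput.* 4, 2008.

D. Kiessling, S. Leyffer and C. Vanaret. A unified funnel restoration SQP algorithm. arXiv:2409.09208, 2024.

I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity* 8, 1999.

M. Li, M. López-Ibáñez and X. Yao. Multi-objective archiving. arXiv:2303.09685, 2023.

K. S. Meel, N. V. Vinodchandran and S. Chakraborty. Estimating the size of union of sets in streaming models. *Proc. PODS*, 2021.

E. Novak. Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.* 115, 1992.

C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *Proc. FOCS*, 2000.

H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
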